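# Sample Complexity Limits of Randomized Convex Relaxations of Convolutional Neural Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples the randomized relaxation of Bartan and Pilanci needs to recover a planted ReLU filter of length $m$ applied to $k$ patches. For a random filter and $T\le e^{cm}$ trials, every training set requires order $m+m^{3/2}/(k\sqrt{\log 2T})$ samples, and we construct one that attains this bound. Gaussian data are exponentially worse: for $k=o(\sqrt m)$, one trial succeeds with probability $\Phi\big(-\pi 2^k m^{3/2}/(\sqrt3\,kn)\big)+o(1)$. In particular, the linear sample complexity originally claimed is false. Neither a different data-independent convex perturbation nor a local tightening of the constraints removes the exponential cost.

***Index Terms***— Convolutional neural networks, convex relaxations, lower bounds, phase transitions

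## 1. Introduction

Bartan and Pilanci [1] fit a convolutional ReLU filter by relaxing each training equation to an inequality and optimizing a random linear objective. They state that, for Gaussian inputs of dimension $d=km$ and fixed $k$, one trial finds the planted filter with probability tending to $1/2$ once $n\ge c_1d$. We show that at $n=c_1d$ this probability tends to zero. We then ask how much can be gained by repeating the trials, designing the data, changing the perturbation or tightening the constraints. The answers depend on how many samples have a label that is small relative to its gradient.

### 1.1. Related Work and Contributions

The relaxation is an instance of anchored regression [2] with a random anchor. For the phase retrieval program PhaseMax, Goldstein and Studer [3] showed that a random anchor works with $O(m^{3/2})$ uniformly random measurements. Dhifallah, Thrampoulidis and Lu [4] found the anchor correlation that Gaussian PhaseMax needs when $n/m$ is fixed. A single neuron leads to the same random cones, so their result already points against a linear sample size, and extrapolating it predicts our constant for $k=1$. Kabluchko [5] studied these cones and found the exponent $3/2$ in the facet count of the Poisson zero cell.

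Values of random linear programs are computed in [6, 7] and bounded under a restricted isometry assumption in [8]. Our Lemma 2 is a weighted form of the classical estimate for intersections of slabs [9, 10]. The Gaussian learning problem itself has efficient algorithms [11], so our bounds concern the relaxation.

Our contributions are threefold. First, we prove a lower bound for *every* training set, with or without overlapping patches, and match it with a construction. It also shows that no measurement design improves the exponent in [3] for real signals. Second, we show that an exponential dependence on $k$ is unavoidable when the patches are weakly correlated, and we find the exact transition for Gaussian data. Third, we extend the lower bounds to nonlinear convex perturbations and to convex hulls of blocks of equations. To our knowledge, the earlier lower bounds for such programs all assume a specific random design.

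## 2. Lower Bounds for a Single Neuron

We set up the problem for general $k$, since the same tools are used later. Sample $i$ has patches $x_{i1},\dots,x_{ik}\in\mathbb R^m$ and label $y_i=f_i(w^*)$, where
$$f_i(w)=\sum_{j=1}^k(x_{ij}^Tw)_+ .$$
Eliminating the slack variables from the linear program of [1] gives
$$\max_{w\in K}\ r^Tw,\qquad K=\{w: f_i(w)\le y_i,\ i=1,\dots,n\},\qquad r\sim\mathcal N(0,I_m). \tag{1}$$
A trial *succeeds* if $w^*$ is the unique maximizer. Ties have probability zero. Let $P_T$ be the probability that at least one of $T$ independent trials succeeds on the same training set.

Our lower bounds also apply to the penalized program of [1], which minimizes the squared slack error plus $\beta r^Tw$. Every $w\in K$ attains cost $\beta r^Tw$ there, so a solution $w_\beta$ satisfies $r^Tw_\beta\le r^Tw$. If $w_\beta\to w^*$ as $\beta\to0$, then $w^*$ solves (1) with objective $-r$.

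Throughout, $p=m-1\ge1$, $\Phi$ is the standard normal distribution function, and $c,C$ are positive constants, universal unless stated otherwise.

### 2.1. The optimality condition

In all our models, almost surely no nonzero patch is orthogonal to $w^*$. Call a patch *active* if $x_{ij}^Tw^*>0$, and let $a_i$ be the sum of the active patches of sample $i$. Then $f_i(w)=a_i^Tw$ near $w^*$. Define
$$\tau_i=\frac{y_i}{\|a_i\|},\qquad Q=\{h\perp w^*: a_i^Th\le y_i\ \forall i\},\qquad H(r)=\sup_{h\in Q}r^Th,$$
with $\tau_i=\infty$ if $y_i=0$. The function $H$ depends only on the component $r^\perp$ of $r$ orthogonal to $w^*$. The next lemma restates the cone condition of [1, 2].

**Lemma 1.** *If $w^*$ solves (1), then $r\in\operatorname{cone}\{a_i\}$ and $r^Tw^*\ge H(r)$. If $Q$ is bounded and $r^Tw^*>H(r)$, the trial succeeds.*

*Proof.* Near $w^*$ the constraints are $a_i^Tw\le y_i$, all of them tight at $w^*$. Optimality gives $r=\sum\lambda_ia_i$ with $\lambda\ge0$. For $h\in Q$ we then have $r^Th\le\sum\lambda_iy_i=r^Tw^*$.

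For the second claim, let $w=\lambda w^*+h\in K$ with $h\perp w^*$. Since $a_i^Tw\le f_i(w)$, we have $a_i^Th\le(1-\lambda)y_i$. If $\lambda<1$, then $r^Tw\le\lambda r^Tw^*+(1-\lambda)H(r)<r^Tw^*$. If $\lambda\ge1$, boundedness of $Q$ forces $h=0$. It also forces some $y_i>0$, so $\lambda=1$. ∎

### 2.2. Failure of the randomized relaxation

The quantity $N(s)=\sum_ie^{-\tau_i^2/2s^2}$ is a soft count of the samples with $\tau_i\lesssim s$. Unless this count is of order $m$, the set $Q$ is wide, whatever the directions of the $a_i$.

**Lemma 2.** *Fix the inputs and $w^*$. If $N(s)\le p/50$, then $\mathbb P_r\big(H(r)<sp/4\big)\le2e^{-p/200}$.*

*Proof.* At most $\sqrt e\,N(s)$ indices have $\tau_i\le s$. Let $V$ be the orthogonal complement of $w^*$ and of these $a_i$, so $\dim V\ge0.96p$. Let $\gamma$ be the standard Gaussian measure on $V$, and put
$$S=\{h\in V:|a_i^Th|\le y_i/s\ \forall i\}.$$
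Then $sS\subseteq Q$. By Šidák's inequality [12], the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Using $1-v\ge e^{-2v}$ for $0\le v\le e^{-1/2}$, we get
$$\gamma(S)\ge\prod_{\tau_i>s}\big(1-e^{-\tau_i^2/2s^2}\big)\ge e^{-2N(s)}\ge e^{-p/25}.$$

Let $A=\{g\in V:\|g\|\ge0.9\sqrt p,\ \sup_{h\in S}g^Th\le p/4\}$. For $g\in A$ and $h\in S$,
$$\|g-h\|\ge\|g\|-\frac{p}{4\|g\|}\ge0.6\sqrt p .$$
The concentration inequality $\gamma(A)\gamma(S)\le e^{-\operatorname{dist}(A,S)^2/4}$ [13] gives $\gamma(A)\le e^{-p/20}$. The bound $\mathbb P(\chi_q^2\le(1-\epsilon)q)\le e^{-q\epsilon^2/4}$ with $\epsilon=0.15$ gives $\gamma(\|g\|<0.9\sqrt p)\le e^{-p/200}$. Apply both estimates to the projection of $r$ onto $V$. ∎

Now fix any inputs and let $w^*\sim\mathcal N(0,I_m)$. For $z>0$ put $s=8z/\sqrt p$. If $N(s)\le p/50$ and $\|w^*\|\le2\sqrt p$, Lemma 2 gives
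$$\mathbb P_r\big(r^Tw^*\ge H(r)\big)\le\Phi(-z)+2e^{-p/200}.$$
The norm condition fails with probability at most $e^{-p/6}$. Lemma 1, a union bound over the trials and Markov's inequality for $N(s)$ yield
$$P_T\le T\big(\Phi(-z)+3e^{-p/200}\big)+\frac{50}{p}\sum_{i=1}^n\mathbb E\,e^{-\tau_i^2/2s^2}. \tag{2}$$

**Theorem 1.** *Let $k=1$ and $w^*\sim\mathcal N(0,I_m)$. For any fixed inputs and any $z>0$,*
$$P_T\le T\big(\Phi(-z)+3e^{-p/200}\big)+200\,nz/p^{3/2}.$$

Thus $P_1\to0$ whenever $n=o(m^{3/2})$. After averaging over Gaussian inputs, $P_1$ is the same for every $w^*\ne0$. This disproves Theorem 1 of [1]. The argument there conditions on the sign of $r^Tw^*$, but recovery also depends on the size of the correlation, which is only of order $m^{-1/2}$.

*Proof.* For a nonzero input, $\tau_i$ equals a standard normal variable when that variable is positive, and is infinite otherwise. Each expectation in (2) is therefore at most $s/2$. ∎

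## 3. Convolutional Nets with Several Neurons

### 3.1. Arbitrary training sets

Discard samples whose patches are all zero. We attach three quantities to each remaining sample:

- $\nu_i=\big(\sum_j\|x_{ij}\|\big)^2/L_i^2$, where $L_i=\max_{R\subseteq[k]}\|\sum_{j\in R}x_{ij}\|$;
- $\Sigma_i$, the Gram matrix of the patches divided by its largest eigenvalue;
- $\Delta_i$, the ratio of the largest to the smallest nonzero patch norm.

For example, unit patches with pairwise inner products at most $\eta\ge0$ have $\nu_i\ge k/(1+k\eta)$.

**Theorem 2.** *Let $m\ge C$, $T\le e^{cm}$ and $w^*\sim\mathcal N(0,I_m)$. If a fixed set of inputs has $P_T\ge1/4$, then $n\ge m$ and*
$$\sum_{i=1}^nB_i\ge\frac{c\,m^{3/2}}{\sqrt{\log2T}},$$
*where $B_i$ is the smallest of*
$$\text{(a) } k\,e^{-\nu_i/(8\pi)},\qquad\text{(b) }\frac{k\,2^{-k}e^{Ck\sqrt{\log(2T)/m}}}{\sqrt{\det\Sigma_i}},\qquad\text{(c) }\min(k,m)^{1/4}\log(2k\Delta_i).$$

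For one trial, (a) says that every training set needs $\Omega(m^{3/2}/k)$ samples, and that weakly correlated patches need exponentially more. By (b), the base of the exponential is $2-o(1)$ for orthonormal patches. By (c), $m^{5/4-o(1)}$ samples are needed whenever $k$ and the $\Delta_i$ are polynomial in $m$.

Taking $k=2$ and $x_{i2}=-x_{i1}$ gives real PhaseMax. Recovery up to sign at most doubles the bound (2), so a random anchor needs $\Omega(m^{3/2})$ measurements for every design.

*Proof.* If $n<m$, the cone in Lemma 1 has measure zero. Next take $z=\sqrt{2\log16T}$ in (2). For suitable constants the first term is at most $1/8$, and $s\le1/4$. It remains to show that
$$\mathbb E\,e^{-\tau^2/2s^2}=\int_0^\infty\mathbb P(\tau\le sv)\,ve^{-v^2/2}\,dv\le CsB \tag{3}$$
for each of the three choices of $B$. We omit the index $i$. The function $f(w)=\max_R\sum_{j\in R}x_j^Tw$ is $L$-Lipschitz, and $\tau\le u$ implies $f(w^*)\le uL$.

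*(a)* For nonzero patches put $z_j=x_j^Tw^*/\|x_j\|$. By the triangle inequality, $\tau$ is at least the smallest positive $z_j$. So $\tau\le u$ implies $0<z_j\le u$ for some $j$. In that case $w'=w^*-z_jx_j/\|x_j\|$ satisfies $f(w')\le2uL$.

For each fixed $j$, the vector $w'$ is independent of $z_j$. With $\mu=\sqrt{\nu/(2\pi)}$ we have $\mathbb Ef(w^*)=\mu L$, and hence $\mathbb Ef(w')\ge(\mu-1)L$. Gaussian concentration and a union bound over $j$ give
$$\mathbb P(\tau\le u)\le ku\,e^{-(\mu-1-2u)_+^2/2}\le ku\,e^{-\mu^2/4+1+4u^2}.$$
Since $s\le1/4$, integration gives (3).

*(b)* Rescale the sample so that its Gram matrix is $\Sigma\preceq I$. This does not change $\tau$. For $Z\in\mathbb R^k$ with $\ell$ positive entries, define
$$t(Z)=\ell^{-1/2}\sum_j(Z_j)_+,\qquad t(Z)=\infty\ \text{ if }\ell=0.$$
Take $Z_j=x_j^Tw^*$. Then $\|a\|\le\sqrt\ell$, so $\tau\ge t(Z)$. The density of $Z$ is at most $(\det\Sigma)^{-1/2}$ times the standard Gaussian density.

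For standard Gaussian $Z$, the inequality $t^2/2s^2\ge\sum_j(Z_j)_+/s-\ell/2$ gives, for all $s>0$ and $\ell\ge1$,
$$\mathbb E\big[e^{-t^2/2s^2}\mid\ell\big]\le\big(\sqrt{2e/\pi}\,s\big)^\ell\le(2s)^\ell. \tag{4}$$
Averaging over $\ell$ gives at most $2^{-k}((1+2s)^k-1)\le2ks\,2^{-k}e^{2ks}$, which proves (3).

*(c)* Let $x_{\min}$ be the smallest nonzero patch norm, and put $\epsilon=ux_{\min}/k$. A union bound gives $\mathbb P(0<f<\epsilon)\le u$. On the rest of the event $\{\tau\le u\}$, we have $\epsilon\le f\le uL$ and $\|\nabla\log f\|=1/\tau\ge1/u$.

Ball [14] proved that a convex set in $\mathbb R^q$ has Gaussian surface area at most $4q^{1/4}$. The sublevel sets of $f$ are cylinders over convex sets of dimension at most $\min(k,m)$. Markov's inequality and the coarea formula give
$$\mathbb P(\tau\le u)\le u+u\,\mathbb E\big[\|\nabla\log f\|\mathbf 1_{\{\epsilon\le f\le uL\}}\big]\le u+4u\min(k,m)^{1/4}\log(k^2\Delta).$$
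Integration again gives (3). ∎

### 3.2. An optimal training set

The factor $1/k$ is attainable. We arrange the patches of a sample in a planar fan with rapidly decreasing lengths. The first active patch then dominates $a_i$, and it is often almost orthogonal to $w^*$.

**Theorem 3.** *Let $m\ge C$, $k\ge1$, $T\le e^{cm}$ and $w^*\sim\mathcal N(0,I_m)$. The smallest $n$ for which some set of inputs has $P_T\ge1/4$ is*
$$\Theta\Big(m+\frac{m^{3/2}}{k\sqrt{\log2T}}\Big).$$

Very unequal patch lengths are necessary. For $T=1$ and $C\le k\le\sqrt m$, Theorem 2(c) shows that any training set attaining this order has $\max_i\log\Delta_i\ge ck^{3/4}$.

*Proof.* The lower bound follows from Theorem 2(a).

For the upper bound we use a covering fact. There is an integer $C_0$ such that $C_0p$ independent uniform unit vectors $u_i\in\mathbb R^p$ satisfy, with probability at least $0.99$,
$$\max_iu_i^Th\ge\frac{\|h\|}{2\sqrt p}\quad\text{for all }h. \tag{5}$$
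Indeed, each cap $\{u:u^Th\ge\|h\|/(2\sqrt p)\}$ has measure at least $3/32$ by the Paley–Zygmund inequality. These caps have VC dimension at most $p+1$, so $O(p)$ samples meet all of them by the $\epsilon$-net theorem [15].

Let $n\ge16C_0m$, $\eta=16C_0m/n$, $q=\eta/10$ and $\delta=\pi/(2k)$. Draw independent uniform orthonormal pairs $(e_i,e_i')$, and set
$$x_{ij}=q^j\big(\cos(j\delta)\,e_i+\sin(j\delta)\,e_i'\big).$$
Fix any $w^*\neq0$ and rescale it to norm $\sqrt m$. Then $x_{ij}^Tw^*=q^jR_i\sin(j\delta-\omega_i)$, where $R_i\ge0$, $\mathbb ER_i^2=2$, and $\omega_i$ is uniform on $[0,2\pi)$ and independent of $R_i$.

Call sample $i$ *good* if $R_i\le2$ and $(j-\eta)\delta<\omega_i<j\delta$ for some $j\in[k]$. This has probability at least $\eta/8$. With probability at least $0.99$, there are therefore at least $C_0m$ good samples.

The active patches of a good sample are $j,\dots,k$. Their pairwise inner products are nonnegative, so $\|a_i\|\ge q^j$. Also,
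$$y_i\le2q^j\delta\Big(\eta+\sum_{l\ge1}(l+1)q^l\Big)\le3q^j\delta\eta .$$
Hence $\tau_i\le5\eta/k$. The component of $a_i$ along $w^*$ has length $\tau_i\|a_i\|/\sqrt m$, so $\|a_i^\perp\|\ge\|a_i\|/2$. With $u_i=a_i^\perp/\|a_i^\perp\|$, every $h\in Q$ satisfies $u_i^Th\le10\eta/k$.

Orthogonal maps fixing $w^*$ preserve $(R_i,\omega_i)$ and the law of $(e_i,e_i')$. Given the set of good samples, their $u_i$ are therefore independent and uniform. By (5), with overall probability at least $0.98$, $Q$ lies in the centered ball of radius $20\eta\sqrt p/k$.

The event $\|r^\perp\|\le2\sqrt p$ has probability at least $3/4$ and is independent of $r^Tw^*$. By Lemma 1, each trial then succeeds with probability at least $\frac34\Phi(-z)$, where
$$z=40\eta\sqrt m/k=640C_0m^{3/2}/(nk).$$
If $n\ge Cm^{3/2}/(k\sqrt{\log2T})$ with $C$ large, then $T\Phi(-z)\ge0.45$. Thus $P_T\ge0.98(1-e^{-1/3})>1/4$ for every $w^*\ne0$. Averaging over $w^*$ shows that some realization of the inputs has $P_T\ge1/4$. ∎

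### 3.3. Other perturbations and tighter constraints

Suppose a trial instead minimizes a convex function $\phi:\mathbb R^m\to\mathbb R$ over $K$, and succeeds if $w^*$ is the unique minimizer.

**Proposition 1.** *Let $w^*\sim\mathcal N(0,I_m)$ be independent of the inputs and of the convex objectives $\phi_1,\dots,\phi_T$.*

*(i) Suppose the objectives are independent of the inputs and each has an orthogonally invariant law. Given the inputs and $w^*$, each succeeds with probability at most $\mathbb P_r(r^Tw^*\ge H(r))$ for Gaussian $r$. Hence Theorems 1 and 2 remain valid.*

*(ii) Suppose $\nu_i\ge\nu$ for all $i$. Even if the objectives are chosen with knowledge of the inputs, $P_T\le(n+T)e^{-\nu/(16\pi)}$.*

*Proof.* Almost surely $v=-\nabla\phi(w^*)$ exists. If $v=0$, then $w^*$ lies in the convex set $\arg\min\phi$, almost surely in its interior. In that case $(1-\epsilon)w^*\in K$ is a second minimizer. Success thus implies that $v\ne0$ and that $w^*$ maximizes $v^Tw$ over $K$.

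Let $\theta$ be the angle between $v$ and $w^*$, with $\theta=\pi$ if $v=0$. Condition on $\phi$ and $\|w^*\|$, and let $F$ be the distribution function of $\phi$ on this sphere. By convexity,
$$\{w:\phi(w)\le\phi(w^*)\}\subseteq\{w:v^Tw\ge v^Tw^*\}.$$
If $\theta\le\alpha$, then $F(\phi(w^*))$ is at most the normalized measure $\sigma_\alpha$ of a cap of radius $\alpha$. This event has probability at most $\sigma_\alpha$. So $\theta$ is stochastically at least as large as it is for a linear objective.

*(i)* By invariance, the conditional law of $\theta$ given $w^*$ depends only on $\|w^*\|$. Given $w^*$ and $\theta$, the direction $e$ of $v^\perp$ is uniform. The necessary condition in Lemma 1 reads $\|w^*\|\cot\theta\ge H(e)$, and its probability is nonincreasing in $\theta$.

*(ii)* Condition on the inputs. On success, $v=\sum\lambda_ia_i$ with $\lambda\ge0$. Hence $v^Tw^*=\sum\lambda_iy_i\ge\|v\|\min_i\tau_i$. Put $\mu=\sqrt{\nu/(2\pi)}$. Since $\tau_i\ge f_i(w^*)/L_i$, Gaussian concentration gives $\mathbb P(\tau_i\le\mu/2)\le e^{-\mu^2/8}$. The variable $\|w^*\|\cos\theta$ is stochastically dominated by $\mathcal N(0,1)$, so it exceeds $\mu/2$ with probability at most $e^{-\mu^2/8}$. A union bound finishes the proof. ∎

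One could also add convex constraints implied by a few training equations at a time.

**Proposition 2.** *Let $k\ge2$, and let $J$ be a set of samples whose $k|J|$ patches are linearly independent. Then*
$$\operatorname{conv}\{w:f_i(w)=y_i,\ i\in J\}=\{w:f_i(w)\le y_i,\ i\in J\}.$$

For Gaussian data it follows that, almost surely, no convex constraint on $w$ implied by at most $m/k$ equations removes any point of $K$.

*Proof.* Suppose $Z\in\mathbb R^k$ has $\sum_j(Z_j)_+\le y$. This sum tends to infinity in both directions along the line through $Z$ with direction $(1,-1,0,\dots,0)$. So $Z$ lies between two points where the sum equals $y$. The opposite inclusion follows from convexity. Convex hulls commute with Cartesian products and with preimages under the surjective linear map $w\mapsto(x_{ij}^Tw)_{i\in J,\,j\in[k]}$. ∎

## 4. Phase Transition for the Gaussian Distribution

We now take independent patches $x_{ij}\sim\mathcal N(0,I_m)$, as in [1], and any fixed $w^*\ne0$. Define
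$$n_0=\frac{\pi}{\sqrt3}\cdot\frac{2^k}{k}\,p^{3/2}.$$

**Theorem 4.** *For each $\epsilon\in(0,1)$ there are $c,C>0$, depending only on $\epsilon$, such that the following hold for all $m,k,T$ and $0<z\le c\sqrt p$.*

*(i) If $n\le(1-\epsilon)e^{-20kz/\sqrt p}\,n_0/z$, then $P_T\le1-\Phi(z)^T+CTe^{-cp}$.*

*(ii) If $n\ge(1+\epsilon)n_0/z$, then $P_T\ge1-\Phi(z)^T-CTe^{-cp}$.*

*In particular, if $m\to\infty$ and $k=o(\sqrt m)$, then $P_1=\Phi(-n_0/n)+o(1)$ uniformly in $n$.*

The proof of (ii) borrows from [1] the idea of keeping only samples with one active patch. Part (i) shows that this loses nothing asymptotically when $k=o(\sqrt m)$.

### 4.1. Proof of Theorem 4

We first record a standard consequence of the convex Gaussian min-max theorem.

**Lemma 3.** *Fix $b\in\mathbb R^n$. Let $G\in\mathbb R^{n\times q}$, $g\in\mathbb R^n$ and $\xi\in\mathbb R^q$ be independent and standard Gaussian. Let $\mathcal F$ be the event that $Gh\le b$ has a solution. Then*
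$$\mathbb P(\mathcal F^c)\le2\,\mathbb P\big(\|(\sigma g-b)_+\|\ge\sigma\|\xi\|\big)\quad\text{for each }\sigma>0, \tag{6}$$
$$\mathbb P(\mathcal F)\le2\,\mathbb P\big(\exists\,\sigma\ge0:\|(\sigma g-b)_+\|\le\sigma\|\xi\|\big). \tag{7}$$

*Proof.* With $u$ ranging over the probability simplex, put
$$U=\min_{\|h\|\le R}\max_u\,u^T(Gh-b),\qquad W=\min_{\|h\|\le R}\max_u\,\big(\|h\|g^Tu+\|u\|\xi^Th-b^Tu\big).$$
Both domains are compact and convex. By [16, Theorem 3], $\mathbb P(U<t)\le2\mathbb P(W\le t)$ and $\mathbb P(U>t)\le2\mathbb P(W\ge t)$ for all $t$. Minimizing over the direction of $h$ gives
$$W=\min_{0\le\sigma\le R}\max_u\,\big(u^T(\sigma g-b)-\sigma\|\xi\|\|u\|\big).$$
The inner maximum is negative if $\|(\sigma g-b)_+\|<\sigma\|\xi\|$, and positive under the reverse strict inequality. Taking $R=\sigma$ and $t=0$ proves (6). Letting $t\downarrow0$ and then $R\to\infty$ proves (7). ∎

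We also use Bernstein's inequality in the following form. If independent $W_i$ satisfy $\sum_i\mathbb E|W_i|^j\le\kappa C^jj!$ for all $j\ge2$, then for $0<\eta<1$,
$$\mathbb P\Big(\Big|\sum_i(W_i-\mathbb EW_i)\Big|\ge\eta\kappa\Big)\le2e^{-c\eta^2\kappa}. \tag{8}$$
Below, "with high probability" means outside an event of probability $Ce^{-cp}$.

**Reduction.** Normalize $\|w^*\|=1$. Let $\ell_i$ be the number of active patches, and put $t_i=y_i/\sqrt{\ell_i}$ as in (4). We can write $a_i^\perp=\sqrt{\ell_i}\,v_i$, with $v_i$ independent standard Gaussian vectors in $\mathbb R^p$ that are independent of all $(\ell_i,t_i)$. Thus $Q=\{h:v_i^Th\le t_i\ \forall i\}$. Rows with $t_i=\infty$ are omitted.

Fix a unit vector $e\perp w^*$ and $\rho>0$. Put $g_i'=v_i^Te$ and $b_i=t_i-\rho g_i'$. Given $b$, the event that $Q$ meets $\{e^Th=\rho\}$ is the event $\mathcal F$ of Lemma 3 with $q=p-1$. Since $Q$ is convex and contains $0$, we have $H(e)\ge\rho$ on $\mathcal F$ and $H(e)\le\rho$ on $\mathcal F^c$. Write $\epsilon'=\epsilon/3$ and $n_\rho=n_0/(\rho\sqrt p)$.

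**Claim A.** *If $n\le(1-\epsilon')e^{-13k\rho}n_\rho$, then $H(e)\ge\rho$ with high probability.*

Take $\sigma=\sqrt2\rho$ and $s=\sqrt3\rho$. The variables $\zeta_i=(\sigma g_i+\rho g_i')/s$ are standard normal. With $Y_i=(\zeta_i-t_i/s)_+^2$, the event on the right of (6) is $\sum Y_i\ge\frac23\|\xi\|^2$.

Given $\ell_i=1$, the density of $t_i$ is at most $\sqrt{2/\pi}$, so
$$\mathbb E[Y_i\mid\ell_i=1]\le\sqrt{2/\pi}\;s\,\mathbb E\zeta_+^3/3=2s/(3\pi).$$
For $\ell_i\ge2$, combine (4) with $\mathbb E(\zeta-x)_+^2\le\frac12e^{-x^2/2}$, valid for $x\ge0$. Summing over $\ell_i$ gives
$$\mathbb EY_i\le2^{-k}\Big(\frac{2ks}{3\pi}+(ks)^2e^{2ks}\Big)\le2^{-k}\frac{2ks}{3\pi}e^{7ks}.$$
Since $7\sqrt3<13$, we obtain $\sum\mathbb EY_i\le(1-\epsilon')\,2p/3$.

For $x\ge0$, the density proportional to $u^2e^{-(u+x)^2/2}$ on $u>0$ is a nonincreasing multiple of the one for $x=0$. Its moments are therefore largest at $x=0$, which gives $\mathbb EY_i^j\le(2j-1)!!\,\mathbb EY_i$. The claim follows from (6), from (8) with $\kappa=p$, and from concentration of $\|\xi\|^2$.

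**Claim B.** *If $\rho\le c$ and $n\ge(1+\epsilon')n_\rho$, then with high probability $Q$ is bounded and $H(e)\le\rho$.*

Set $t_i=\infty$ unless $\ell_i=1$. This only enlarges $Q$. The expected number of remaining rows is $nk2^{-k}\ge6p$, so with high probability there are at least $3p$. By Wendel's theorem [17], $3p$ Gaussian vectors lie in a common half-space through the origin with probability $\mathbb P(\operatorname{Bin}(3p-1,\frac12)\le p-1)\le Ce^{-cp}$. Hence $Q$ is bounded with high probability.

For $0<\alpha<2/3$, put
$$s=\frac{\rho}{\sqrt{1-\alpha}},\qquad\kappa=\frac{nk2^{-k}s}{\pi}\ge\frac{(1+\epsilon')p}{\sqrt{3(1-\alpha)}}.$$
Choose $\alpha$, depending only on $\epsilon$, so close to $2/3$ that $\frac32\alpha\kappa\ge(1+\epsilon'/2)p$. In particular $\kappa\ge p$. Define
$$\zeta_i=\sqrt\alpha\,g_i+\sqrt{1-\alpha}\,g_i',\qquad u_i=(\zeta_i-t_i/s)_+ .$$
On $(0,\infty)$, $t_i$ has density $k2^{-k}\sqrt{2/\pi}\,e^{-t^2/2}$. Direct integration gives
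$$n\,\mathbb P(u_i>0)=\kappa(1+O(s^2)),\qquad n\,\mathbb Eu_i^2=\tfrac23\kappa(1+O(s^2)).$$
Gaussian integration by parts gives $\mathbb Eu_ig_i=\sqrt\alpha\,\mathbb P(u_i>0)$.

Both $W_i=u_i^2$ and $W_i=u_ig_i$ vanish unless $t_i<s\zeta_i$. Therefore
$$\sum_i\mathbb E|W_i|^j\le C\kappa\,\mathbb E\max(|\zeta_1|,|g_1|)^{2j+1}\le\kappa C^jj!.$$
Fix a small $\eta>0$ depending on $\epsilon$. By (8), for $\rho$ small enough and with high probability,
$$\big|\|u\|^2-\tfrac23\kappa\big|\le\eta\kappa,\qquad|u^Tg-\sqrt\alpha\,\kappa|\le\eta\kappa,\qquad\|\xi\|^2\le(1+\eta)p.$$
By the choice of $\alpha$, these estimates imply
$$u^Tg>\|u\|\|\xi\|,\qquad-u^Tb/s=\|u\|^2-\sqrt\alpha\,u^Tg>0.$$
For every $\sigma\ge0$ we then have
$$\|u\|\,\|(\sigma g-b)_+\|\ge u^T(\sigma g-b)>\sigma\|u\|\|\xi\|.$$
Inequality (7) proves the claim.

**Completing the proof.** In each trial $H(r)=\|r^\perp\|H(e)$, with $e$ independent of the data. With high probability, $\|r^\perp\|/\sqrt p\in[1-\epsilon',1+\epsilon']$.

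Under (i), Claim A with $\rho=z/((1-\epsilon')\sqrt p)$ gives $H(r)\ge z$. Under (ii), Claim B with $\rho=z/((1+\epsilon')\sqrt p)$ gives $H(r)\le z$ and boundedness of $Q$. These conclusions hold for all trials outside an event of probability $CTe^{-cp}$. The $T$ values of $r^Tw^*$ are independent standard normal variables, so Lemma 1 gives (i) and (ii).

The last assertion follows by applying (i) and (ii) with fixed $z$ and $\epsilon$, together with $0\le P_1\le1/2$ and the continuity of $\Phi$. ∎

Part (i) bounds the probability of the event $r^Tw^*\ge H(r)$. For Gaussian $w^*$, it therefore holds for *any* $T$ convex objectives independent of the inputs and filter, with $T\Phi(-z)$ in place of $1-\Phi(z)^T$. Indeed, a common random orthogonal transformation of the objectives leaves the success probability unchanged, and Proposition 1(i) then applies.

### 4.2. Numerical values

The experiments in [1] improve over $k=1,2,5$ at a given input dimension $d=km$. For fixed $k$ and $d\to\infty$, Theorem 4 gives
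$$\frac{n_0}{d^{3/2}}\to\frac{\pi}{\sqrt3}\cdot\frac{2^k}{k^{5/2}}.$$

**Table 1.** Limiting value of $n_0/d^{3/2}$, computed from the formula.

| $k$ | 1 | 2 | 3 | 4 | 5 | 10 | 20 | 30 |
|---|---|---|---|---|---|---|---|---|
| $n_0/d^{3/2}$ | 3.63 | 1.28 | 0.93 | 0.91 | 1.04 | 5.87 | 1063 | $3.95\times10^5$ |

The table agrees with the ordering observed at those three values. It also shows that the improvement ends at $k=4$ and is followed by exponential deterioration.

## 5. Conclusion

With the best possible training set, the randomized relaxation has sample complexity $\Theta\big(m+m^{3/2}/(k\sqrt{\log2T})\big)$. Gaussian data cost a further factor of about $2^k$, which survives every data-independent convex perturbation and every convexification of $m/k$ equations at a time. The Gaussian threshold is sharp for $k=o(\sqrt m)$. For larger $k$, our one-trial bounds differ by a factor $e^{O(k/\sqrt m)}$. All these results concern exact recovery with objectives chosen without the labels. Anchors computed from the labels, as in [2], are not subject to them.
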